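\documentclass[authoryear,5p,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Or}{\mathcal{O}_r}
\newcommand{\Oe}{\mathcal{O}_e}
\newcommand{\bw}{\boldsymbol{\omega_r}}
\newcommand{\bwh}{\boldsymbol{\hat{\omega}_r}}
\newcommand{\bG}{\boldsymbol{\Gamma_{\omega}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{defi}{Definition}
\newdefinition{assum}{Assumption}

\begin{document}

\begin{frontmatter}
\title{Observer-based state prediction for disturbed LTI systems:
A proof by one differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The future state of a linear time-invariant system depends on disturbance
values that are not yet available. For piecewise constant controls and
disturbances with a continuous, bounded derivative of order $r+1$, Castillo
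and Garc\'ia predicted it from estimates of the present state, the
disturbance and its first $r$ derivatives, and gave an exact formula for the
error. This note proves their theorem by differentiating a single function,
whose derivative telescopes. The proof uses no Taylor expansion, no solution
formula and no inverse of the state matrix. Their error bound for a
high-order observer, whose gain is assumed to satisfy their matrix
inequalities, is also proved in full, with the same constants. Other routes
to the formula are compared with this one.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this note is the linear time-invariant (LTI) system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=Ax(t)+B_uu(t-h)+B_\omega\omega(t),\\
y(t)&=C_xx(t)+D_\omega\omega(t),
\end{aligned}
\end{equation}
with state $x\in\mathbb{R}^n$, control $u\in\mathbb{R}^m$, input delay
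$h\geq0$, unknown disturbance $\omega\in\mathbb{R}^q$ and measurement
$y\in\mathbb{R}^p$. The matrices are constant and known. Given a horizon
$T\geq0$, the task is to estimate $x(t+T)$ at time $t$.

Such estimates are the basis of input-delay compensation
\citep{manitius,artstein}. The obstacle is that $x(t+T)$ depends on $\omega$
throughout $[t,t+T]$. \citet{lechappe} correct the disturbance-free
prediction with the error that it made one horizon earlier. \citet{sanz}
first forecast the disturbance and then integrate the forecast.

\citet{castillo} showed that, if $\omega$ is $r+1$ times continuously
differentiable, its effect is a linear function of
$\omega(t),\dots,\omega^{(r)}(t)$ plus an explicit integral of
$\omega^{(r+1)}$. The linear part can then be estimated by a Luenberger
observer. \citet{lima} developed a discrete-time counterpart, and
\citet{zhao} also predict from estimated disturbance derivatives. The proof
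of \citet{castillo} integrates by parts $r+1$ times using powers of $A^{-1}$,
substitutes $r+1$ Taylor formulas, regroups the result, and removes the
negative powers by cancellation against the exponential series.

This note replaces that computation by one application of the product rule.
The target time is held fixed, and the control-free part of the ideal
prediction is differentiated with respect to the time at which it is made.
All disturbance terms cancel except one, which is the integrand of the error.
Under Assumptions~\ref{ass:w}--\ref{ass:u} below, this gives the prediction
theorem of \citet{castillo} for every $A$, singular or not.

The theorems are theirs; the contribution here is the proof of
Theorem~\ref{thm:1}. Its device is borrowed from the textbook proof of
Taylor's formula by differentiation with respect to the base point. Its
kernels are rescaled $\varphi$-functions, familiar from exponential
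integrators \citep{hochbruck}. The observer estimate uses the same standard
Lyapunov argument as the original paper, with the cited steps written out, so
that no outside result is needed beyond elementary calculus and linear
algebra.

Section~\ref{sec:pre} fixes assumptions and notation.
Section~\ref{sec:proof} proves the prediction formula, and
Section~\ref{sec:obs} combines it with the observer.
Section~\ref{sec:comp} compares the proof with the closest earlier arguments,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
Norms are Euclidean or induced by the Euclidean norm, $r\geq0$ is an integer,
and $\Phi(\tau)\triangleq e^{A\tau}$. The hypotheses on the inputs are those
of \citet{castillo}.

\begin{assum}\label{ass:w}
$\omega$ is of class $C^{r+1}$, and $\norm{\omega^{(r+1)}(s)}\leq\epsilon_r$
for all $s$.
\end{assum}

\begin{assum}\label{ass:u}
$u$ is piecewise constant, with finitely many jumps on bounded intervals, and
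its values on $[t-h,t+T-h]$ are specified at time $t$.
\end{assum}

If $T>h$, some of these values are planned controls, and $x(t+T)$ means the
state that results from applying them. Solutions of \eqref{eq:sys} are
continuous and piecewise $C^1$.

\begin{defi}\label{def:U}
Let $t_1<\dots<t_N$, $N\geq0$, be the jumps of $u$ in $(t-h,t+T-h)$. Put
$s_0=t$, $s_k=t_k+h$ for $1\leq k\leq N$, and $s_{N+1}=t+T$. With $u_k$ the
value of $u(s-h)$ on $(s_k,s_{k+1})$, the control term is
\begin{equation*}
U(t)\triangleq\sum_{k=0}^{N}
\left[\int_{s_k}^{s_{k+1}}\Phi(t+T-s)B_u\,ds\right]u_k.
\end{equation*}
\end{defi}

This is the term written $\boldsymbol{\Gamma_u}(\cdot)\boldsymbol{u_{0-N}}$
in the original paper. The disturbance enters the predictor through the
everywhere convergent series
\begin{equation}\label{eq:G}
G_i(\tau)\triangleq\sum_{j=0}^{\infty}
\frac{\tau^{i+j+1}}{(i+j+1)!}A^jB_\omega,\qquad i\geq-1.
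\end{equation}
Thus $G_{-1}(\tau)=\Phi(\tau)B_\omega$, and termwise differentiation gives
\begin{equation}\label{eq:Gp}
G_i'=G_{i-1},\qquad G_i(0)=0,\qquad i\geq0.
\end{equation}
In the notation of \citet{castillo},
\begin{equation}\label{eq:dict}
\begin{aligned}
G_i(\tau)&=\frac{\tau^{i+1}}{(i+1)!}\,\Gamma_{\omega,i}(\tau)B_\omega,\\
\Gamma_{\omega,i}(\tau)&\triangleq\sum_{j=0}^{\infty}
\frac{(i+1)!}{(i+j+1)!}A^j\tau^j.
\end{aligned}
\end{equation}
Finally, let $\bG(\tau)\triangleq[G_0(\tau),\dots,G_r(\tau)]$, and let $\bw$
be the column that stacks $\omega,\dot\omega,\dots,\omega^{(r)}$.

\section{A direct proof of the prediction formula}\label{sec:proof}

\begin{thm}[\citealp{castillo}]\label{thm:1}
Let Assumptions~\ref{ass:w}--\ref{ass:u} hold and $T\geq0$. For arbitrary
estimates $\hat x(t)$ and $\bwh(t)$ of $x(t)$ and $\bw(t)$, the prediction
\begin{equation}\label{eq:pred}
\hat x(t+T)\triangleq\Phi(T)\hat x(t)+\bG(T)\bwh(t)+U(t)
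\end{equation}
satisfies
\begin{equation}\label{eq:err}
x(t+T)-\hat x(t+T)=\Oe(t)+\Or(t),
\end{equation}
where
\begin{align*}
\Oe(t)\triangleq{}&\Phi(T)[x(t)-\hat x(t)]+\bG(T)[\bw(t)-\bwh(t)],\\
\Or(t)\triangleq{}&\int_t^{t+T}G_r(t+T-s)\,\omega^{(r+1)}(s)\,ds.
\end{align*}
\end{thm}

\begin{proof}
Put $\theta=t+T$ and, for $s\in[t,\theta]$,
\begin{equation*}
f(s)\triangleq\Phi(\theta-s)x(s)+\sum_{i=0}^{r}G_i(\theta-s)\,\omega^{(i)}(s).
\end{equation*}
This function is continuous and piecewise $C^1$, and $f(\theta)=x(\theta)$.
By \eqref{eq:sys} and \eqref{eq:Gp}, with $\Phi$ and all $G_i$ evaluated at
$\theta-s$,
\begin{align*}
f'(s)={}&\Phi B_uu(s-h)+G_{-1}\,\omega(s)\\
&+\sum_{i=0}^{r}\big[G_i\,\omega^{(i+1)}(s)-G_{i-1}\,\omega^{(i)}(s)\big]\\
={}&\Phi B_uu(s-h)+G_r\,\omega^{(r+1)}(s).
\end{align*}
Integration over $[t,\theta]$ gives $x(\theta)=f(t)+U(t)+\Or(t)$. Since
$f(t)=\Phi(T)x(t)+\bG(T)\bw(t)$, subtracting \eqref{eq:pred} yields
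\eqref{eq:err}.
\end{proof}

Let $\mu\triangleq\max_{0\leq\tau\leq T}\norm{\Gamma_{\omega,r}(\tau)B_\omega}$.
By \eqref{eq:dict} and Assumption~\ref{ass:w},
\begin{equation}\label{eq:Orb}
\norm{\Or(t)}\leq\mu\,\epsilon_r\int_0^T\frac{\tau^{r+1}}{(r+1)!}\,d\tau
=\frac{T^{r+2}}{(r+2)!}\,\mu\,\epsilon_r.
\end{equation}
The other error term, $\Oe$, depends on how the estimates are produced. It is
treated next.

\section{Prediction with a high-order observer}\label{sec:obs}
Let $\eta\triangleq[x^\top,\bw^\top]^\top\in\mathbb{R}^l$, where
$l=n+(r+1)q$. Appending the identities
$\frac{d}{dt}\omega^{(i)}=\omega^{(i+1)}$, $0\leq i\leq r$, to
\eqref{eq:sys} gives
\begin{equation}\label{eq:aug}
\dot\eta=\bar A\eta+\bar B_uu(t-h)+\bar B_\omega\omega^{(r+1)},
\qquad y=\bar C\eta,
\end{equation}
with
\begin{gather*}
\bar A\triangleq\begin{bmatrix}A&B_\omega\Pi\\0&\Psi\end{bmatrix},\quad
\bar B_u\triangleq\begin{bmatrix}B_u\\0\end{bmatrix},\quad
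\bar B_\omega\triangleq\begin{bmatrix}0\\I_q\end{bmatrix},\\
\Psi\triangleq\begin{bmatrix}0&I_{rq}\\0_{q\times q}&0\end{bmatrix},\quad
\Pi\triangleq[I_q,\,0],\quad
\bar C\triangleq[C_x,\,D_\omega,\,0].
\end{gather*}
For $r=0$ these read $\Psi=0$ and $\Pi=I_q$. Put
$K(T)\triangleq[\Phi(T),\,\bG(T)]$. The observer of \citet{castillo}, started
at a time $t_0$, and its prediction are
\begin{align}
&\dot{\hat\eta}=(\bar A-L\bar C)\hat\eta+\bar B_uu(t-h)+Ly,\label{eq:obs}\\
&\hat x(t+T)=K(T)\hat\eta(t)+U(t).\label{eq:obspred}
\end{align}
Equation \eqref{eq:obspred} is \eqref{eq:pred} with the estimates read from
$\hat\eta$. With $e\triangleq\eta-\hat\eta$ and $F\triangleq\bar A-L\bar C$,
subtracting \eqref{eq:obs} from \eqref{eq:aug} gives
\begin{equation}\label{eq:e}
\dot e=Fe+\bar B_\omega\omega^{(r+1)},\qquad\Oe=K(T)e.
\end{equation}

\subsection{The design inequalities}
Fix real square matrices $R=R^\top$ and $M$ of equal size. They define the
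region
\begin{equation*}
\mathcal{D}\triangleq\{z\in\mathbb{C}: R+zM+z^*M^\top\prec0\}.
\end{equation*}
The following lemma is the design result of \citet{castillo}. Its first part
is the usual invariant-ellipsoid estimate \citep{boyd,fridman}, and its
second is the pole-placement test of \citet{chilali}.

\begin{lem}\label{lem:lmi}
Let Assumptions~\ref{ass:w}--\ref{ass:u} hold. Suppose that
$\alpha,\delta>0$, $P=P^\top\succ0$ and $Y\in\mathbb{R}^{l\times p}$ satisfy,
with $S\triangleq P\bar A-Y\bar C$,
\begin{subequations}\label{eq:lmi}
\begin{align}
&\begin{bmatrix}S+S^\top+2\delta P&P\bar B_\omega\\
\bar B_\omega^\top P&-I_q\end{bmatrix}\preceq0,\label{eq:lmia}\\
&P\succeq\alpha K(T)^\top K(T),\label{eq:lmib}\\
&R\otimes P+M\otimes S+M^\top\otimes S^\top\prec0.\label{eq:lmic}
\end{align}
\end{subequations}
Take $L=P^{-1}Y$ and put $V\triangleq e^\top Pe$. Then, for every $e(t_0)$
and all $t\geq t_0$,
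\begin{equation}\label{eq:Oeb}
\norm{\Oe(t)}\leq\frac{\epsilon_r}{\sqrt{2\alpha\delta}}
+\sqrt{\frac{V(t_0)}{\alpha}}\,\exp(-\delta(t-t_0)),
\end{equation}
and all eigenvalues of $F$ lie in $\mathcal{D}$.
\end{lem}

\begin{proof}
Note that $S=PF$. By \eqref{eq:e}, the quadratic form of \eqref{eq:lmia} at
the vector $(e,\omega^{(r+1)})$ equals
$\dot V+2\delta V-\norm{\omega^{(r+1)}}^2$. Hence
$\dot V+2\delta V\leq\epsilon_r^2$, so
$\exp(2\delta t)\,[V(t)-\epsilon_r^2/(2\delta)]$ is nonincreasing. Together
with \eqref{eq:lmib}, this gives
\begin{equation*}
\alpha\norm{\Oe(t)}^2\leq V(t)\leq\frac{\epsilon_r^2}{2\delta}
+V(t_0)\exp(-2\delta(t-t_0)),
\end{equation*}
and \eqref{eq:Oeb} follows from $\sqrt{a+b}\leq\sqrt a+\sqrt b$.

Now let $Fv=\lambda v$ with $0\neq v\in\mathbb{C}^l$, so that
$v^*Sv=\lambda\,v^*Pv$. Multiply \eqref{eq:lmic} on the right by the
injective matrix $I\otimes v$ and on the left by its conjugate transpose. The
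result is $(v^*Pv)(R+\lambda M+\lambda^*M^\top)\prec0$, whence
$\lambda\in\mathcal{D}$.
\end{proof}

\begin{rmk}
\citet{castillo} also assume that $(\bar A,\bar C)$ is observable and that
$\mathcal{D}$ is bounded. These conditions serve the search for a gain, and
are not needed once a solution of \eqref{eq:lmi} is given. The existence of
that solution is a hypothesis both there and here.
\end{rmk}

\begin{thm}[\citealp{castillo}]\label{thm:2}
Let Assumptions~\ref{ass:w}--\ref{ass:u} hold, let $T\geq0$, and let
$L=P^{-1}Y$ come from a solution of \eqref{eq:lmi} as in
Lemma~\ref{lem:lmi}. For every $\hat\eta(t_0)$ and all $t\geq t_0$, the error
of the prediction \eqref{eq:obs}--\eqref{eq:obspred} is $\Oe(t)+\Or(t)$, and
these terms obey \eqref{eq:Oeb} and \eqref{eq:Orb}. In particular, $\Oe$
approaches the ball of radius $\epsilon_r/\sqrt{2\alpha\delta}$ at
exponential rate $\delta$. If $\epsilon_r=0$, then $\Or\equiv0$ and the
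ultimate bound on $\Oe$ is zero; if also $\hat\eta(t_0)=\eta(t_0)$, the
prediction is exact.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:1} to the estimates contained in $\hat\eta(t)$, and
then use \eqref{eq:Orb} and \eqref{eq:Oeb}.
\end{proof}

\section{Comparisons}\label{sec:comp}
The only published proof of Theorem~\ref{thm:1} itself that I know is the
original one. However, two standard techniques from numerical analysis also
lead to the theorem, and they are the more demanding benchmarks.
Table~\ref{tab:comp} lists the steps of each route.

\begin{table*}[t]
\centering
\begin{tabular}{|l|p{9.3cm}|c|}
\hline
Route & Steps from \eqref{eq:sys} to \eqref{eq:err} & Uses $A^{-1}$\\
\hline
\citet{castillo} & Solution formula; $r+1$ integrations by parts; $r+1$ Taylor
formulas; regrouping; cancellation of series & yes\\
Taylor expansion & Solution formula; Taylor formula with remainder; evaluation
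of the integrals \eqref{eq:mom}; exchange of two integrals & no\\
Augmented exponential & Augmented system \eqref{eq:aug}; its solution formula;
proof of \eqref{eq:exp}; extraction of blocks & no\\
This note & Termwise derivative \eqref{eq:Gp}; one telescoping derivative,
integrated once & no\\
\hline
\end{tabular}
\caption{Routes to Theorem~\ref{thm:1}.}\label{tab:comp}
\end{table*}

In the original proof, the integrations by parts use the antiderivatives
$A^{-i-1}\Phi(\tau)B_\omega$ of the kernel $\Phi(\tau)B_\omega$. These do not
vanish at $\tau=0$. Consequently the unknown values $\omega^{(i)}(t+T)$
appear, and the Taylor formulas are needed to eliminate them again. As
written, that argument also requires $A$ to be invertible, although the
singular case can be recovered by continuity. The $G_i$ are the
antiderivatives that do vanish at zero. The derivative of $f$ amounts to
performing all the integrations by parts at once with this choice, so neither
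$A^{-1}$ nor the unknown boundary values ever appear.

The second route inserts the Taylor formula for $\omega$ into the
variation-of-constants solution of \eqref{eq:sys}. This is customary for
exponential integrators: see \citet[Lemma~2.1]{niesen} for polynomial
forcing, and \citet[Eqs.~(8)--(9)]{faou} for $r=1$ with a remainder. The
Newton-series derivation of \citet{lima} is its discrete analogue. To reach
Theorem~\ref{thm:1} this way, one must establish
\begin{equation}\label{eq:mom}
\int_0^\tau\Phi(\tau-\sigma)B_\omega\frac{\sigma^i}{i!}\,d\sigma=G_i(\tau),
\end{equation}
and then reduce the remainder, which is a double integral, to $\Or$. The
proof in Section~\ref{sec:proof} produces $\Or$ directly.

The third route is the closest. It solves \eqref{eq:aug} by variation of
constants and uses
\begin{equation}\label{eq:exp}
K(\tau)=[I_n,\,0]\,e^{\bar A\tau}.
\end{equation}
Block-exponential identities of this kind are due to \citet{vanloan},
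\citet{saad}, \citet{sidje} and \citet{almohy}. Since
$f(s)=K(\theta-s)\eta(s)$, the same cancellation underlies both arguments.
The saving over this route is smaller than over the other two: the proof of
Theorem~\ref{thm:1} needs no augmented matrix, no computation of its
exponential, and no solution formula.

\subsection{An example with singular $A$}
The formula can be checked by hand on the double integrator $\dot x_1=x_2$,
$\dot x_2=\omega$. Here $A^2=0$, so \eqref{eq:G} has two terms:
\begin{equation*}
G_i(\tau)=\left[\frac{\tau^{i+2}}{(i+2)!},\;
\frac{\tau^{i+1}}{(i+1)!}\right]^\top.
\end{equation*}
Take $t=0$, $x(0)=0$ and $\omega(s)=\epsilon_rs^{r+1}/(r+1)!$. Then
$\eta(0)=0$, and exact estimates give $\hat x(T)=0$. Integrating the system
twice yields
\begin{equation*}
x(T)=\epsilon_r\left[\frac{T^{r+3}}{(r+3)!},\;
\frac{T^{r+2}}{(r+2)!}\right]^\top,
\end{equation*}
which equals $\Or(0)=\epsilon_r\int_0^TG_r(\tau)\,d\tau$, as \eqref{eq:err}
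requires. For the single integrator $\dot x=\omega$ with the same data,
$\mu=1$ and \eqref{eq:Orb} holds with equality.

\section{Conclusions}\label{sec:concl}
Under the smoothness and control assumptions of \citet{castillo}, their
prediction formula and its exact error follow from one telescoping
derivative, for any state matrix. When their design inequalities have a
solution, a scalar differential inequality then gives their observer bound.

The proof of Theorem~\ref{thm:1} treats one pair $(t,T)$ at a time and uses
the inputs only on the corresponding prediction interval. It therefore also
covers their two closing extensions: Assumption~\ref{ass:w} is needed only on
$[t,t+T]$, and the horizon may depend on $t$. For Theorem~\ref{thm:2},
Assumption~\ref{ass:w} is needed on $[t_0,t+T]$, and a varying horizon is
allowed provided that \eqref{eq:lmib} holds for every horizon used.

\end{document}
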